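\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frk}{\mathfrak{k}}
\newcommand{\fre}{\mathfrak{e}}
\newcommand{\fru}{\mathfrak{u}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\frw}{\mathfrak{w}}
\newcommand{\frq}{\mathfrak{q}}
\newcommand{\frz}{\mathfrak{z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mreg}{M_{\mathrm{reg}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ind}{ind}
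\DeclareMathOperator{\Two}{I\!I}

\begin{document}
\title[Twice vanishing Jacobi fields]{Riemannian manifolds whose twice vanishing Jacobi fields are Killing fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a symmetric space, a Jacobi field with two zeros is the restriction of a Killing field. We prove a converse with no homogeneity or curvature assumption. A complete simply connected manifold with this property admits a Riemannian submersion onto a contractible manifold whose fibers are symmetric spaces of compact type. In particular, a closed simply connected manifold has the property if and only if it is symmetric. When the isometry group is cocompact, as it is for the universal cover of any closed manifold, the property characterizes the Riemannian products of a symmetric space of compact type with a manifold without conjugate points. Ziller's conjecture on naturally reductive spaces is a special case.
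\end{abstract}
\maketitle

\section{Introduction}
A Killing field restricts to a Jacobi field along every geodesic. Bott and Samelson \cite{BS} showed that on a symmetric space these fields account for all conjugate points, in the following sense.
\begin{itemize}
\item[$(ZC)$] Every Jacobi field that vanishes at two different times is the restriction of a Killing field.
\end{itemize}
Ziller \cite{Ziller} conjectured that a naturally reductive homogeneous space satisfying $(ZC)$ is locally symmetric. Nguyen \cite[Section 6]{Nguyen} gave a closed formula for the Jacobi fields of such a space, with reductive decomposition $\frk\oplus\mathfrak b$. He deduced that $(ZC)$ fails, for the Killing fields of the given group, if some $A\in\mathfrak b$ has $[A,\frk]=0$ and $[A,\mathfrak b]_{\mathfrak b}\neq0$.

Condition $(ZC)$ makes sense on every Riemannian manifold, and we study it in that generality. Let $M$ be complete and simply connected, and assume $(ZC)$. Our main result, Theorem \ref{theo:fibration}, gives a Riemannian submersion
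$$S\longrightarrow M\longrightarrow N$$
whose fibers are \emph{symmetric spaces of compact type} and whose base is \emph{contractible}. Thus a closed simply connected manifold satisfying $(ZC)$ is symmetric. Here homogeneity is part of the conclusion.

The size of the fibers can vary (Example \ref{ex:warped}). Theorem \ref{theo:split} shows that this does not happen if the isometry group of $M$ is cocompact. In that case $(ZC)$ holds \emph{if and only if $M$ is a Riemannian product $S\times N$, with $S$ symmetric of compact type and $N$ without conjugate points}. This determines the universal cover of every closed manifold satisfying $(ZC)$. It also contains Ziller's conjecture (Corollary \ref{cor:ziller}).

Without homogeneity we have no formula for Jacobi fields, and we work with geodesic loops instead. By perturbing a loop, we show that the isotropy representation has irreducible summands that are, in a strong sense, independent of their complements. Loops persist when the base point moves, so these summands extend to distributions on $M$. If such a distribution comes from a compact group of isometries, an index comparison with an auxiliary normal homogeneous space shows that it is integrable, with symmetric leaves. Finally, Morse theory shows that the leaves carry all the topology of $M$.

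\section{Related works}
Chavel \cite{Chavel} studied $(ZC)$ on normal homogeneous spaces of rank one, and this case was completed in \cite{GN}. Gonz\'alez-D\'avila \cite{GD} treated compact 3-symmetric spaces. The closest earlier result is that of Gorodski \cite{Gorodski}, who proved Ziller's conjecture for normal homogeneous spaces. Lytchak and Thorbergsson \cite{LT} proved that variationally complete actions in nonnegative curvature are hyperpolar. Our use of Wilking's theorem \cite{Wilking} in Proposition \ref{prop:bracket} follows their idea, but we apply it on an auxiliary space, since $M$ has no curvature bound.

The use of shape operators in Section \ref{sec:rep} is in the spirit of \cite{DO}, and the detached subspaces defined there resemble the summands of a polar representation \cite{Dadok}. Proposition \ref{prop:BS} is the cycle construction of \cite{BS}. It implies that a manifold satisfying $(ZC)$ is pointwise taut, in the sense of \cite{TT,Wiesendorf}. Wiesendorf \cite{Wiesendorf} remarks that the main known pointwise taut manifolds are built from symmetric spaces and manifolds without conjugate points.

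\section{Notations}\label{sec:not}
Manifolds are connected, and a point counts as a symmetric space of compact type. Homology has coefficients in $\Z_2$ unless stated otherwise. For a space $\Lambda$ of Jacobi fields along a geodesic, put $\Lambda^t=\{J\in\Lambda: J(t)=0\}$. We call $\Lambda$ \emph{Lagrangian} if it is maximal isotropic for the form $\langle J_1',J_2\rangle-\langle J_1,J_2'\rangle$, among all Jacobi fields or among the normal ones. If a compact group $K$ acts linearly, $K_z$ is the identity component of the stabilizer of $z$, and $\frk_z$ is its Lie algebra.

Here and in Sections \ref{sec:loops}--\ref{sec:fib}, $M$ is complete, simply connected, of dimension $n$, and satisfies $(ZC)$. Let $G$ be the identity component of its isometry group. We identify its Lie algebra $\frg$ with the Killing fields, and denote the Killing form by $B$. The fields vanishing at $p$ form the Lie algebra $\frk_p$ of a compact connected group $K_p$, and they act on $T_pM$ by $Xv=\nabla_vX$. We write $\Exp$ for the Riemannian exponential map. Condition $(ZC)$ reads
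\begin{equation}\label{eq:ZC}
\ker (d\Exp_p)_v=(\frk_p\cap\frk_q)v,\qquad q=\Exp_pv .
\end{equation}
So the energy on the space $\Omega(p,q)$ of $H^1$ paths from $p$ to $q$ is a Morse--Bott function. Its critical manifolds are orbits of the identity component of $K_p\cap K_q$.

Let $\nu_p$ be the normal space of the orbit $Gp$ at $p$. By the slice theorem,
\begin{equation}\label{eq:chart}
(Y,z)\mapsto \exp(Y)\Exp_pz
\end{equation}
is a $K_p$-equivariant chart at $p$, where $z\in\nu_p$ and $Y$ lies in an invariant complement of $\frk_p$. The isotropy algebra at $\Exp_pz$ is $(\frk_p)_z$. We call $p$ \emph{regular} if $\dim\frk_p$ is minimal. Then $K_p$ acts trivially on $\nu_p$. The set $\Mreg$ of regular points is open, dense and connected.

\section{Detached subspaces of a representation}\label{sec:rep}
Let a compact connected group $K$ act orthogonally on a Euclidean space $\cV$.

\begin{definition}
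A submodule $E\subset\cV$ is \emph{detached} if $\dim E\geq2$ and $K_z$ acts irreducibly on $E$ for every $z\in E^\perp$.
\end{definition}

For such $E$ and $z$, a $K_z$-invariant linear form on $E$ is zero, and a $K_z$-invariant quadratic form is a multiple of $|x|^2$. An equivariant linear map $E^\perp\to E$ sends $z$ to a vector fixed by $K_z$, so it vanishes. Hence \emph{$E$ occurs only once in $\cV$}. In particular, distinct detached subspaces are orthogonal, and the notion does not depend on the invariant inner product.

\begin{lemma}\label{lem:trilinear}
Let $E$ be detached, let $Z\subset E^\perp$ be an irreducible submodule, and let $T$ be an invariant alternating trilinear form. Then $T(E,Z,(E\oplus Z)^\perp)=0$. If $T(E,E,Z)\neq0$, then also $T(E,Z,Z)=0$.
\end{lemma}
\begin{proof}
For $z\in Z$ and $z'\perp E\oplus Z$, the linear form $T(\cdot,z,z')$ on $E$ is invariant under $K_{z+z'}$, hence zero.

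The form $T(\cdot,\cdot,z)$ defines a skew operator $C_z$ on $E$. It commutes with $K_z$, so it is zero or invertible. If $T(E,E,Z)\neq0$, then $z\mapsto C_z$ is injective. For $0\neq x\in E$, the map $z\mapsto C_zx$ then embeds $Z$ in $E\cap x^\perp$, so $\dim Z<\dim E$. The $K_z$-equivariant map $x\mapsto T(x,z,\cdot)$ from $E$ to $Z^*$ therefore has a kernel, and so it is zero.
\end{proof}

Let $v\in\cV$. For $\eta\perp\frk v$, let $A_\eta$ be the shape operator of the orbit $Kv$ at $v$. Thus
\begin{equation}\label{eq:shape}
\langle A_\eta Xv,Yv\rangle=-\langle X\eta,Yv\rangle\qquad(X,Y\in\frk),
\end{equation}
and $A_v=-\mathrm{I}$. We consider the condition
\begin{equation}\label{eq:focal}
\ker A_\eta\subset\frk_\eta v\quad\text{for all }\eta\perp\frk v .
\end{equation}
It depends only on the orbit. A nontrivial irreducible submodule is \emph{active} for $v$ if it is not orthogonal to $v$. Let $F$ be the sum of the active subspaces. The component of $v$ in $F^\perp$ is fixed by $K$.

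\begin{lemma}\label{lem:active}
Assume \eqref{eq:focal}, and put $O=Kv$.
\begin{enumerate}
\item If $\cV=\cV_1\oplus\cV_2$ is an orthogonal invariant decomposition, then $O$ is the product of its two projections.
\item Every active subspace is detached.
\item If $z\perp F$, then $K_z$ is transitive on $O$. If moreover $K_v$ fixes $z$, then $K$ fixes $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $v=v_1+v_2$. The vector $v_1$ is normal to $O$ at $v$. An eigenvector of $A_{v_1}$ with eigenvalue $\lambda$ lies in $\ker A_{v_1+\lambda v}$. So it equals $Xv$ with $(1+\lambda)Xv_1=\lambda Xv_2=0$, and it lies in $\cV_1$ or in $\cV_2$. Hence $\frk v=\frk v_1\oplus\frk v_2$, and $O$ is open and closed in $Kv_1\times Kv_2$.

(2) Let $E$ be active, and write $O=O_1\times O_2\subset E\oplus E^\perp$. Given $z\in E^\perp$, move $v$ in $O$ so that $v_2$ maximizes $\langle z,\cdot\rangle$ on $O_2$. Then $z$ is normal at $v$, and $A_z$ vanishes on $\frk v_1$. By \eqref{eq:focal}, $\frk v_1=\frk_zv_1$. So $K_z$ is transitive on $O_1$.

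Let $E=D_1\oplus D_2$ be an orthogonal $K_z$-invariant decomposition, and write $v_1=y_1+y_2$. Then $y_1$ is normal to $O$ at $v$, and $A_{y_1}$ preserves $\frk v_1$. An eigenvector in $\frk v_1$ with eigenvalue $\lambda$ lies in $\ker A_\eta$ for $\eta=y_1+\lambda v_1+z$. So it equals $Xv_1$ with
$$Xz=0,\qquad (1+\lambda)Xy_1=\lambda Xy_2=0 .$$
As in (1), we get $O_1=K_zy_1\times K_zy_2$. Thus $|x_1|$ is constant for $x_1+x_2\in O_1$. Differentiating in the direction of any $X\in\frk$ gives $\langle Xx_2,x_1\rangle=0$ for all $x_i\in K_zy_i$. Since $O_1$ spans $E$, the set $K_zy_i$ spans $D_i$. So $D_2$ is $K$-invariant, and it is $0$ or $E$.

(3) The function $\langle z,\cdot\rangle$ is constant on $O$. So $z$ is normal and $A_z=0$, and \eqref{eq:focal} gives $\frk=\frk_z+\frk_v$. Both claims follow.
\end{proof}

\section{Geodesic loops}\label{sec:loops}
We call $v\in T_pM$ a \emph{loop vector} if $\Exp_pv=p$. In this section $K=K_p$, and $p$ need not be regular. We use the perturbation result for zeros of Jacobi fields in Lemma \ref{lem:perturb}.

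\begin{lemma}\label{lem:loop}
A loop vector $v$ satisfies \eqref{eq:focal}, and its active subspaces are tangent to $Gp$.
\end{lemma}
\begin{proof}
Let $\gamma(t)=\Exp_ptv$, $w=\gamma'(1)$ and $d=\dim\frk v=\dim\frk w$. Since the loop can be reversed, it suffices to prove \eqref{eq:focal} for $w$.

The kernel of $(d\Exp_p)_v$ is $\frk v$. If $J$ is a Jacobi field with $J(0)=0$ and $X\in\frk$, then $\langle J(1),Xw\rangle=\langle J'(1),X(p)\rangle=0$. So the image of $(d\Exp_p)_v$ is $(\frk w)^\perp$. Given $\eta\perp\frk w$, let $\xi\perp\frk v$ be its preimage. The algebra $\frk_0=\frk_w\cap\frk_\eta$ annihilates $v$ and $\xi$. So it vanishes along all the geodesics $\gamma_\epsilon(t)=\Exp_pt(v+\epsilon\xi)$.

By Lemma \ref{lem:perturb}, for a sequence $\epsilon\to0$ there are $d$ Jacobi fields along $\gamma_\epsilon$ that vanish at $0$ and at times $t_i=1+O(\epsilon)$, and converge to linearly independent fields. By $(ZC)$ they are multiples of restrictions of fields $X_i^\epsilon\in\frk$. We choose these to be unit vectors orthogonal to $\frk_0$, for some inner product on $\frk$. The field $X_i^\epsilon$ vanishes at $\gamma_\epsilon(t_i)$, so it annihilates the normal coordinate vector of that point, which is
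$$\epsilon\eta+(t_i-1)w+O(\epsilon^2).$$
Divide by $\epsilon$ and pass to a subsequence. We get unit vectors $X_i\perp\frk_0$ and numbers $\lambda_i$ with $X_i(\eta+\lambda_iw)=0$. Here $X_iw\neq0$, since otherwise $X_i\in\frk_0$. So the limiting Jacobi fields are multiples of the $X_i\circ\gamma$, and the $X_iw$ form a basis of $\frk w$. By \eqref{eq:shape}, $A_\eta X_iw=\lambda_iX_iw$. Hence $\ker A_\eta$ is spanned by vectors $X_iw$ with $X_i\eta=0$, which is \eqref{eq:focal}.

Next apply Lemma \ref{lem:perturb} at time $1$ to the spaces of Jacobi fields along $\gamma$ that vanish at $s$, for a sequence $s\to0$. It gives $d$ independent fields with two zeros, and these come from $\frk_{\gamma(s)}$. The Killing fields vanishing along all of $\gamma$ form $\frk_v$. So
$$\dim\frk_{\gamma(s)}\geq d+\dim\frk_v=\dim\frk .$$
In the chart \eqref{eq:chart}, this says that the coordinate $z(s)$ of $\gamma(s)$ is fixed by $K$. So the component $z'(0)$ of $v$ in $\nu_p$ is fixed. An active subspace occurs only once in $T_pM$, so it lies in $T_p(Gp)$ or in $\nu_p$, and we have excluded the second case.
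\end{proof}

\begin{proposition}\label{prop:extend}
An active subspace of a loop vector extends to a smooth $G$-invariant distribution $E$ on $M$. For every $x$, the subspace $E_x$ is tangent to $Gx$ and detached for $K_x$.
\end{proposition}
\begin{proof}
Let $O\subset T_pM$ be the $K$-orbit of a loop vector, with active subspaces $E_1,\dots,E_m$ and sum $F$. We first describe the nearby loops.

We view $O$ as a nondegenerate critical manifold in $\Omega(p,p)$, and apply Lyapunov--Schmidt reduction with the base point $x$ as a parameter. For $x$ near $p$ this gives embeddings $\iota_x:O\to\Omega(x,x)$, smooth and $K$-equivariant jointly in both variables, with $\iota_p$ the inclusion. The geodesic loops at $x$ near $O$ are the images of the critical points of the energy composed with $\iota_x$.

Let $x=\Exp_pz$ with $z\in\nu_p$ small. By Lemma \ref{lem:loop}, $z\perp F$. So $K_x=K_z$ is transitive on $O$, and the reduced energy is constant. Thus the loop vectors at $x$ near $O$ form a single $K_x$-orbit $O_x$, which is $C^1$-close to $O$.

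Let $\tau$ be the radial parallel transport from $p$ to $x$. It commutes with $K_z$, so the subspaces $\tau E_i$ are irreducible under $K_x$. They are active for $O_x$ because $O_x$ is close to $O$. The projection of $O_x$ to $\tau F$ is an immersion. By Lemma \ref{lem:active}(1), its projection to $\tau F^\perp$ is therefore a point, and there are no other active subspaces. At a general point $\exp(Y)\Exp_pz$ of the chart \eqref{eq:chart}, we translate these data by $\exp(Y)$.

So each pair $(O,E_i)$ has a unique local continuation, which is smooth, and every pair whose orbit is near $O$ belongs to one of these continuations. Now continue a pair along a smooth path $x(s)$. By the first variation formula, the length of the loops changes at a rate at most $2|x'(s)|$. At the end of an interval of continuation, the loop vectors therefore have an accumulation point, which is a loop vector. The local description at that vector extends the continuation.

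Thus the pair can be continued along every path. Since $M$ is simply connected, the result is independent of the path. Continuation along a path $g(s)x$, with $g(s)\in G$, is given by the action of $g(s)$, so the distribution is $G$-invariant. The last claim follows from Lemmas \ref{lem:active} and \ref{lem:loop}.
\end{proof}

\section{Symmetric leaves}\label{sec:leaves}
Fix a regular point $p$, put $K=K_p$, and choose a maximal compact subgroup $U\supset K$ of $G$. Call a subspace of $T_pM$ \emph{essential} if it is active for some loop vector and is isomorphic to a $K$-submodule of $\fru/\frk$. We extend each essential subspace to a distribution by Proposition \ref{prop:extend}.

Let $\Sigma$ be the component through $p$ of the fixed point set of $K$. It is closed and totally geodesic. A shortest geodesic from $p$ to any orbit starts in $\nu_p$, so it lies in $\Sigma$. Hence $M=G\Sigma$.

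Regular points are dense in $\Sigma$. Indeed, in the chart \eqref{eq:chart} at $x\in\Sigma$, the set $\Sigma$ consists of the $K$-fixed pairs $(Y,z)$, and regularity is the Zariski open condition $(\frk_x)_z=\frk$. So the closure of $\Sigma\cap\Mreg$ is open in $\Sigma$.

Parallel transport along $\Sigma$ identifies the $K$-modules $T_xM$, $x\in\Sigma$. If $E$ is essential, it identifies the subspaces $E_x$, by continuity and because $E_p$ occurs only once. So $E_x$ is detached for $K$ at every $x\in\Sigma$.

\subsection{The size function}
Let $E$ be essential. The Killing form is negative semidefinite on $\fru$, and its null vectors there are central in $\frg$. A central element of $\frk$ acts trivially on $T_p(Gp)$ and on $\nu_p$, so it is zero. Hence $\frg=\frk\oplus\frm$, where $\frm$ is the $B$-orthogonal complement of $\frk$.

Let $\fre\subset\frm$ correspond to $E_p$ under $\frm\cong T_p(Gp)$. This module occurs only once in $\frm$, and it occurs in $\fru\cap\frm$. So $\fre\subset\fru$. Also $\fre=[\frk,\fre]\subset[\fru,\fru]$, and $B$ is negative definite on $\fre$.

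Define $\fre_x$ in the same way at every regular point $x$. It equals $\fre$ if $x\in\Sigma$, so it is always conjugate to $\fre$. The equation
\begin{equation}\label{eq:deff}
|a(x)|^2=-f(x)^2B(a,a),\qquad a\in\fre_x,
\end{equation}
defines a smooth positive $G$-invariant function $f$ on $\Mreg$.

\begin{lemma}\label{lem:f}
The function $f$ extends to a smooth positive function on $M$, and the mean curvature vector of $E$ is $-\nabla\log f$. For $x\in\Sigma$, $a\in\fre$ and $Y\in\frg$,
\begin{equation}\label{eq:pair}
\langle Y(x),a(x)\rangle=-f(x)^2B(Y,a).
\end{equation}
If moreover $x$ is regular, $\sigma\in\nu_x$ and $B(a,a)=-1$, then at $x$
\begin{equation}\label{eq:nabla}
\nabla_\sigma a=\sigma(\log f)\,a,\qquad \nabla_aa=-f\nabla f .
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in\Sigma$ be regular. Both sides of \eqref{eq:pair} are $K$-invariant. They vanish for $Y$ in $\frk$ or in the invariant complement of $\fre$ in $\frm$, and they agree for $Y\in\fre$. This proves \eqref{eq:pair} at $x$.

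Let $\sigma\in T_x\Sigma$. Using \eqref{eq:chart}, extend it to a local vector field that commutes with $\frg$. This field is fixed by the isotropy groups, so it is orthogonal to $E$. The map $a(x)\mapsto\nabla_\sigma a=\nabla_a\sigma$ is $K$-equivariant, so it preserves $E_x$. By \eqref{eq:deff}, its symmetric part is the scalar $\sigma(\log f)$. Its trace is $-\dim E\,\langle h,\sigma\rangle$, where $h$ is the mean curvature vector of $E$. Both $h(x)$ and $\nabla f(x)$ are $K$-fixed, hence tangent to $\Sigma$. It follows that $h=-\nabla\log f$ on $\Mreg$.

The field $h$ is smooth on $M$. Its dual $1$-form is closed by density, hence exact. Since $\Mreg$ is connected, $\log f$ extends smoothly to $M$. Equation \eqref{eq:pair} extends to $\Sigma$ by density.

The Killing equation gives
$$\langle\nabla_\sigma a,a'\rangle-\langle\nabla_\sigma a',a\rangle=\langle\sigma,\nabla_aa'-\nabla_{a'}a\rangle,$$
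which vanishes for $\sigma\in\nu_x$. This proves the first formula in \eqref{eq:nabla}. For the second, use $\nabla_aa=-\frac12\nabla|a|^2$. The functions $|a|^2$ and $f^2$ agree on $\Sigma$. Their derivatives in the direction $Y(x)$ both vanish, by \eqref{eq:pair} and $B([Y,a],a)=0$. These directions and $T_x\Sigma$ span $T_xM$.
\end{proof}

\subsection{Comparison with a normal homogeneous space}
Choose an invariant inner product $(\,,)$ on $\fru$ that equals $-B$ on $[\fru,\fru]$. Then $(Y,a)=-B(Y,a)$ for $Y\in\fru$ and $a\in\fre$. Orthogonality in $\fru$ refers to this inner product.

We use the following theorem of Wilking \cite[Corollary 10]{Wilking}. \emph{Let $\Lambda$ be a Lagrangian space of normal Jacobi fields along a geodesic defined on $\R$, in a manifold of nonnegative sectional curvature. Then $\Lambda$ is the direct sum of the span of all the $\Lambda^t$ and the space of parallel fields in $\Lambda$.}

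\begin{proposition}\label{prop:bracket}
We have $[\fre,\fre]\subset\frk\oplus\fre$. If $a,b\in\fre$ and $b\perp[\frk,a]$, then $[a,b]=0$.
\end{proposition}
\begin{proof}
\emph{The auxiliary space.} Write $\fru=\frk\oplus\fre\oplus\frw$ orthogonally. The module $\fre\oplus\frw$ embeds in $T_pM$, so $\fre$ is detached in it. Let $\hat K$ be the identity component of the normalizer of $\fre$ in $U$. Its Lie algebra $\hat\frk$ contains $\frk$. It is orthogonal to $\fre=[\frk,\fre]$, because $(\hat\frk,[\frk,\fre])=([\fre,\hat\frk],\frk)=0$.

Let $\frz$ be an irreducible submodule of the projection of $[\fre,\fre]$ to $\frw$. Lemma \ref{lem:trilinear}, for the form $([\cdot,\cdot],\cdot)$, gives $[\frz,\fre]\perp\frw$. Also $[\frz,\fre]\perp\frk$, since $[\frk,\frz]\perp\fre$. So $\frz\subset\hat\frk$. It follows that $\frq=\hat\frk\oplus\fre$ is a subalgebra. Let $Q$ be the quotient by $K$ of the corresponding connected group, with the normal homogeneous metric. Its curvature is nonnegative, and a plane spanned by $a,b\perp\frk$ has zero curvature only if $[a,b]=0$.

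Fix a unit vector $a\in\fre$, and consider the geodesic $\delta(\theta)=\exp(\theta a)K$. The unit speed geodesics leaving $\hat K/K$ perpendicularly are
\begin{equation}\label{eq:family}
\theta\mapsto \hat k\exp(\theta a')K,\qquad \hat k\in\hat K,\quad a'\in\fre,\quad (a',a')=1 .
\end{equation}
Their variation fields form a Lagrangian space $\hat\Lambda$ of normal Jacobi fields along $\delta$. It contains the space $\Upsilon$ of restrictions of elements of $\frk$.

\emph{Index comparison.} We claim that for every $\Theta>0$,
\begin{equation}\label{eq:index}
\sum_{0<\theta<\Theta}\dim\hat\Lambda^\theta\leq n+\sum_{0<\theta<\Theta}\dim\Upsilon^\theta .
\end{equation}
The warped product $M\times_f\R$ is complete, and $G$ acts on it isometrically. Let $(\sigma(t),\theta(t))$ be a shortest geodesic from $(p,0)$ to $Gp\times\{\Theta\}$. It is a shortest path between two orbits. So it is orthogonal to all orbits it meets, and an element of $G$ that fixes an interior point fixes the whole geodesic. Thus $\sigma(t)\in\Sigma\cap\Mreg$ and $\sigma'(t)\in\nu_{\sigma(t)}$. The geodesic equations are
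$$\sigma''=\theta'^2f\nabla f,\qquad f^2\theta'=\mathrm{const}>0 .$$
For a unit vector $a'\in\fre$, put $c_{a'}(t)=\exp(\theta(t)a')\sigma(t)$. The acceleration of this curve in $M$ is the image under $\exp(\theta a')$ of
$$\sigma''+\theta''a'+2\theta'\nabla_{\sigma'}a'+\theta'^2\nabla_{a'}a' ,$$
which vanishes by \eqref{eq:nabla}. So the curves $\hat kc_{a'}$ are geodesics of $M$. By \eqref{eq:pair}, they leave the orbit $\hat Kp$ perpendicularly.

The maps $Q\to M$, $gK\mapsto g\sigma(t)$, are immersions, and they carry the family \eqref{eq:family} at time $\theta(t)$ to the family $\hat kc_{a'}$ at time $t$. So they identify $\hat\Lambda$ with a space of $\hat Kp$-Jacobi fields along $c_a$, with corresponding zeros. The left side of \eqref{eq:index} is therefore at most the number of focal points of $\hat Kp$ in the interior of $c_a$. By the Morse index theorem, this number exceeds the number of interior points conjugate to $p$ by at most $\dim\hat Kp\leq n$. By $(ZC)$, the latter number is the sum on the right. This proves \eqref{eq:index}. Hence $\hat\Lambda^\theta=\Upsilon^\theta$ for all large $\theta$.

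\emph{Passing to the limit.} Since $a\in[\frq,\frq]$, there are $s_j\to\infty$ with $\exp(s_ja)\to e$. Replace each field $J$ by $\theta\mapsto\exp(-s_ja)_*J(\theta+s_j)$. This turns $\Upsilon\subset\hat\Lambda$ into spaces $\Upsilon_j\subset\Lambda_j$ along $\delta$. The space $\Upsilon_j$ consists of the restrictions of $\Ad(\exp(-s_ja))\frk$ and has the dimension of $\Upsilon$, so $\Upsilon_j\to\Upsilon$. We may assume that $\Lambda_j$ converges to a Lagrangian space $\Lambda\supset\Upsilon$. On any compact interval, $\Lambda_j^\theta\subset\Upsilon_j$ for large $j$. By Lemma \ref{lem:perturb}, $\Lambda^\theta\subset\Upsilon$ for all $\theta\in\R$.

By Wilking's theorem, $\Upsilon$ has a complement in $\Lambda$ made of parallel fields. Their initial values are orthogonal to $a$ and, since $\Lambda$ is Lagrangian, to $[\frk,a]$. By dimension, they fill the orthogonal complement of $\frk\oplus\R a\oplus[\frk,a]$ in $\frq$. A parallel Jacobi field spans planes of zero curvature with $\delta'$. So $[a,b]=0$ for all $b\in\frq$ orthogonal to $\frk\oplus[\frk,a]$.

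This proves the second claim. It also shows that every $b\in\hat\frk\cap\frk^\perp$ commutes with $\fre$, and so is orthogonal to $[\fre,\fre]$. This proves the first claim.
\end{proof}

Let $E_1,\dots,E_r$ be all the essential distributions, with data $\fre_i$ and $f_i$. We allow $r=0$. They are mutually orthogonal at $p$. They remain so everywhere, since two detached subspaces are equal or orthogonal. Put $\cE=E_1\oplus\dots\oplus E_r$.

\begin{proposition}\label{prop:S}
The space $\frk\oplus\fre_1\oplus\dots\oplus\fre_r$ is the Lie algebra of a compact connected group $K'$. The universal cover of $K'/K$, with the normal metric, is a product $S=S_1\times\dots\times S_r$ of irreducible symmetric spaces $(S_i,g_i)$ of compact type. The map $(gK,x)\mapsto gx$ induces a proper, $K$-equivariant, totally geodesic immersion
$$\psi:P=S\times\Sigma\to M,$$
with induced metric $\sum_if_i^2g_i+g_\Sigma$.
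\end{proposition}
\begin{proof}
For $i\neq j$, the space $[\fre_i,\fre_j]$ is orthogonal to $\frk\oplus\fre_i\oplus\fre_j$ by Proposition \ref{prop:bracket}, and to the rest of $\fru$ by Lemma \ref{lem:trilinear}. So it is zero, and we have a subalgebra. The $\fre_i$ lie in its semisimple part, so $K'$ and $S$ are compact.

The Levi-Civita connection of $K'/K$ is given by the operators $a\mapsto\frac12[x,a]$, projected to $\bigoplus\fre_i$. The holonomy algebra lies in the Lie algebra generated by these operators and $\ad\frk$ \cite[Chapter X, \S\S3--4]{KN}. So it preserves each $\fre_i$, and $S=\prod S_i$. Each $S_i$ is de Rham irreducible, because it is compact and simply connected and $K$ is connected and irreducible on $\fre_i$.

For $x,a,b\in\fre_i$ with $b\perp[\frk,a]$, we have $([x,a],b)=(x,[a,b])=0$. So the generating operators are tangent to the $K$-orbits in $\fre_i$, and the holonomy group preserves these orbits. If $K$ is not transitive on the unit sphere of $\fre_i$, then $S_i$ is symmetric by the Berger--Simons theorem \cite{Simons}. If it is transitive, then $S_i$ is two-point homogeneous, hence symmetric \cite{Wang}.

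The formula for the induced metric follows from \eqref{eq:pair}. The map $\psi$ is proper because $S$ is compact and $\Sigma$ is closed. By equivariance, it suffices to compute its second fundamental form $\Two$ at $x\in\Sigma$. It vanishes on $T_x\Sigma$. Let $z$ be a normal vector, and let $y\in T_x\Sigma\oplus\bigoplus_{j\neq i}E_j$. The linear form $\langle\Two(\cdot,y),z\rangle$ on $E_i$ is invariant under $K_{y+z}$, so it is zero. For $e\in E_i$ we have $\langle\Two(e,e),z\rangle=\lambda(z)|e|^2$, with $\lambda$ a $K$-invariant linear form. The normal space has no nonzero $K$-fixed vector, so $\lambda=0$.
\end{proof}

\section{The fibration}\label{sec:fib}
We recall the cycles of \cite{BS}. Let $\gamma\in\Omega(p,q)$ be a geodesic, where for the moment $p$ and $q$ are arbitrary. Let $t_1>\dots>t_m$ be its conjugate times in $(0,1)$, and put $t_0=1$, $t_{m+1}=0$. Let $H$ be the full stabilizer of $\gamma$ in $K_p$. Let $L_i$ be generated by $H$ and the identity component of $K_p\cap K_{\gamma(t_i)}$. The closed manifold
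$$Z_\gamma=L_0\times_HL_1\times_H\dots\times_HL_m/H$$
embeds in $\Omega(p,q)$: the point $[l_0,\dots,l_m]$ is the path equal to $l_0\cdots l_i\gamma$ on $[t_{i+1},t_i]$.

\begin{proposition}[Bott--Samelson]\label{prop:BS}
The energy on $\Omega(p,q)$ is a perfect Morse--Bott function, and the images of the groups $H_*(Z_\gamma)$ span $H_*(\Omega(p,q))$. In particular, if $M$ is contractible, then it has no conjugate points.
\end{proposition}
\begin{proof}
The critical manifold $C=L_0\gamma$ is a section of the bundle $Z_\gamma\to L_0/H$, and $Z_\gamma$ contains no other critical point. By \eqref{eq:ZC}, the fiber dimension is the index of $\gamma$. The energy has a constant value $c$ on $Z_\gamma$. So along $C$ the Hessian vanishes on $TZ_\gamma$, while its kernel is $TC$. Hence the normal bundle of $C$ in $Z_\gamma$ projects isomorphically onto the negative bundle.

Push $Z_\gamma$ slightly along the negative gradient flow. The resulting map
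$$H_*(Z_\gamma,Z_\gamma\setminus C)\to H_*(\Omega^{<c}\cup C,\Omega^{<c})$$
is then an isomorphism, where $\Omega^{<c}$ is the sublevel set. The map $H_*(Z_\gamma)\to H_*(Z_\gamma,Z_\gamma\setminus C)$ is Poincar\'e dual to the restriction $H^*(Z_\gamma)\to H^*(C)$, which is onto. So at each critical level, every relative class comes from the $Z_\gamma$. The first two claims follow by induction on the level. A pair of conjugate points gives a critical manifold of positive dimension, and so gives homology of positive degree.
\end{proof}

\begin{theorem}\label{theo:fibration}
Let $M$ be a complete simply connected Riemannian manifold satisfying $(ZC)$. Then there are a simply connected symmetric space of compact type $S$, with irreducible factors $(S_i,g_i)$, a Riemannian submersion $\pi:M\to N$ onto a contractible manifold, and smooth positive functions $f_i$ on $N$, such that each fiber $\pi^{-1}(b)$ is isometric to $(S,\sum_if_i(b)^2g_i)$. In particular, $M$ is diffeomorphic to $S\times N$. If $M$ is compact, then it is symmetric.
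\end{theorem}
\begin{proof}
We keep the notation of Section \ref{sec:leaves}. Let $o\in P$ be the base point over $p$, and let $\tilde P=S\times\tilde\Sigma$ be the universal cover. By \eqref{eq:ZC}, $p$ has no conjugate points in $\Sigma$. So $\tilde\Sigma$ is contractible, and $\tilde P$ is homotopy equivalent to $S$. Write $\Omega M$ and $\Omega\tilde P$ for the based loop spaces.

\emph{The map $H_*(\Omega\tilde P)\to H_*(\Omega M)$ is onto.} By Abels' theorem \cite{Abels}, a manifold with a proper smooth action of the connected group $G$ has the form $G\times_UM_0$. As a $U$-manifold it is $V\times M_0$, where $V$ is the representation $\frg/\fru$. Write $p=(y_0,p_0)$, and identify $M_0$ with $\{y_0\}\times M_0$.

Each $E_i$ occurs only once in $\frg/\frk$, and it occurs in $\fru/\frk$. So it does not occur in $V$. Hence $K'$ fixes $y_0$ and preserves $M_0$, and $T_pM_0=\cE_p\oplus W$ with $W\perp\cE_p$. An active subspace of a loop vector that is not essential occurs in $V$, by Lemma \ref{lem:loop}. So it does not occur in $T_pM_0$. Thus $W$ is orthogonal to all active subspaces of loop vectors.

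Let $\gamma=(y,\gamma_0)$ be a geodesic loop at $p$, with initial vector $v$. Contracting $V$ linearly to $y_0$ commutes with $K$. It deforms $Z_\gamma$ to the family of paths obtained by replacing $\gamma$ with $\gamma_0$.

Let $\Sigma_0$ be the component through $p$ of the fixed point set of $K$ in $M_0$. By Lemma \ref{lem:active}(3), the $K_v$-fixed vectors in $W$ form $T_p\Sigma_0$. So the fixed point sets of $K_v$ in $S\times\Sigma_0$ and in $M_0$ have the same dimension at $o$ and at $p$. The proper immersion $\psi$ is then a covering between their components through these points. Since $K_v$ fixes $\gamma_0$, this path lifts to a path $\tilde\gamma$ in $P$ starting at $o$.

By uniqueness of lifts, $H$ fixes $\tilde\gamma$. Since the fibers of $\psi$ are discrete, $L_i$ fixes $\tilde\gamma(t_i)$. So the deformed family lifts to a connected family of paths in $P$ from $o$ to $\tilde\gamma(1)$. Appending the reverse of $\tilde\gamma$ makes these paths contractible loops. It does not change the homotopy class of the map to $\Omega M$, since $M$ is simply connected. Thus $Z_\gamma\to\Omega M$ factors through $\Omega\tilde P$ up to homotopy, and Proposition \ref{prop:BS} gives the claim.

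\emph{The map $\tilde P\to M$ is a homotopy equivalence.} It is totally geodesic and $K$-equivariant. By \eqref{eq:ZC}, it preserves the index and the nullity of every geodesic from the base point. So it maps the critical manifolds of $\Omega\tilde P$ diffeomorphically onto distinct critical manifolds of $\Omega M$, with the same indices. Let $\tilde b_j$ and $b_j$ be the sums of $\dim H_{j-\ind C}(C)$ over the critical manifolds $C$ of these two spaces. Perfection, surjectivity and the Morse inequalities give
$$\tilde b_j\leq b_j=\dim H_j(\Omega M)\leq\dim H_j(\Omega\tilde P)\leq\tilde b_j .$$
These numbers are finite, because $S$ is compact and simply connected. So every critical manifold of $\Omega M$ comes from $\Omega\tilde P$.

The map $\Omega\tilde P\to\Omega M$ preserves the energy, and it matches the critical manifolds and their negative bundles. It is therefore an isomorphism on integral homology, level by level. A homology equivalence of connected loop spaces is a weak equivalence, and the claim follows.

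\emph{The leaves.} The distribution $\cE$ is integrable. Its leaves are the $G$-translates of the orbits $K'x$, $x\in\Sigma$. The homotopy equivalence $\psi(\cdot,x):S\to M$ factors through the covering $S\to K'x$. By integral homology in degree $\dim S$, this covering has one sheet. So all leaves are compact and simply connected, with the metrics given in Proposition \ref{prop:S}.

If $z$ is a section of $\cE^\perp$, the linear form $\langle\nabla_zz,\cdot\rangle$ on $E_i$ at a point $x$ depends only on $z(x)$. It is invariant under $(K_x)_{z(x)}$, so it is zero. Hence the foliation is Riemannian. By Reeb stability, its leaves are the fibers of a bundle $\pi:M\to N$, which is a Riemannian submersion. The $f_i$ are $G$-invariant, so they descend to $N$.

The inclusion of a fiber is a homotopy equivalence. So $N$ is contractible, and the bundle is trivial. If $M$ is compact, then $N$ is a point.
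\end{proof}

\begin{example}\label{ex:warped}
Consider $\R\times S^2$ with the metric $ds^2+\cosh^2s\,g_{S^2}$. Along a geodesic in the $\R$ direction, all planes containing the velocity have curvature $-1$, so there are no conjugate points. Any other geodesic lies in the totally geodesic cylinder over a great circle, which has curvature $-1$. A Jacobi field with two zeros is therefore normal to this cylinder. The Jacobi fields normal to the cylinder form a plane, spanned by two infinitesimal rotations of $S^2$. So $(ZC)$ holds, and the submersion in Theorem \ref{theo:fibration} need not be a Riemannian product.
\end{example}

\section{Cocompact isometry groups}
Condition $(ZC)$ passes to Riemannian coverings. It also passes to complete totally geodesic submanifolds, since the tangential part of a Killing field is a Killing field. So the next theorem applies to the universal cover of any closed manifold, and of any homogeneous manifold, that satisfies $(ZC)$.

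\begin{theorem}\label{theo:split}
Let $M$ be a complete simply connected Riemannian manifold whose isometry group acts with compact quotient. Then $M$ satisfies $(ZC)$ if and only if it is the Riemannian product of a symmetric space of compact type and a manifold without conjugate points.
\end{theorem}
\begin{proof}
On such a product, a Jacobi field with two zeros is tangent to the symmetric factor. So it comes from a Killing field by \cite{BS}.

Conversely, assume $(ZC)$. We show that each essential distribution $E$ is parallel. Only finitely many smooth distributions are detached at every point, since any two are equal or orthogonal. So a subgroup of finite index in the isometry group preserves $E$. By \eqref{eq:deff}, it also preserves $f$. Thus $f$ attains its maximum, and since $M=G\Sigma$, it does so at some $x_1\in\Sigma$.

Let $a\in\fre$ be a unit vector. By Proposition \ref{prop:S}, the map $(x,\theta)\mapsto\exp(\theta a)x$ is a totally geodesic isometric immersion of $\Sigma\times_f\R$ into $M$. This warped product has no conjugate points. Indeed, suppose it has a nonzero Jacobi field $J$ with two zeros. By Lemma \ref{lem:perturb} and density, we may assume that the first zero is at a point $(x,0)$ with $x$ regular. The velocity there is $\sigma+\lambda a(x)$, with $\sigma$ fixed by $K$. By $(ZC)$, the derivative of $J$ at this zero lies in $\frk a(x)\subset E_x\cap a(x)^\perp$. This space is normal to the immersion, so $J=0$, a contradiction.

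All geodesics of the complete simply connected manifold $\tilde\Sigma\times_f\R$ are therefore minimizing. Lift $x_1$ to $\tilde\Sigma$. Since it is a critical point of $f$, the line $\theta\mapsto(x_1,\theta)$ is a geodesic. So for every $x\in\tilde\Sigma$ and $\theta>0$,
$$\theta f(x_1)\leq2\operatorname{dist}(x_1,x)+\theta f(x).$$
Letting $\theta\to\infty$ shows that $f$ is constant on $\Sigma$, and hence on $M$.

The distribution $E$ is integrable by Proposition \ref{prop:S}. Since it is detached, its leaves are umbilic, and they form a Riemannian foliation as in the proof of Theorem \ref{theo:fibration}. By Lemma \ref{lem:f}, the leaves are now totally geodesic. Consider the geodesic $\gamma(\theta)=\exp(\theta a)x$, where $x\in\Sigma$. Along it, $E^\perp$ is parallel and invariant under the Jacobi operator. By O'Neill's formula \cite{ONeill}, the quadratic form of this operator on $E^\perp$ is $z\mapsto|\mathrm A_z\gamma'|^2$, where $\mathrm A$ is the O'Neill tensor of the foliation. Its trace is constant, because $\gamma$ is an orbit of isometries that preserve $E$.

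If this trace were positive, the index form argument of Myers would give a nonzero Jacobi field in $E^\perp$ with two zeros. But by $(ZC)$, its derivative at a zero would lie in $\frk_{\gamma(\theta)}\gamma'(\theta)\subset E$. So the trace is zero. As $a$ and $x$ are arbitrary, $\mathrm A=0$, and $E$ is parallel.

By the de Rham theorem and Theorem \ref{theo:fibration}, $M$ is the Riemannian product of a fiber and the contractible manifold $N$. The factor $N$ satisfies $(ZC)$, so it has no conjugate points by Proposition \ref{prop:BS}.
\end{proof}

\begin{corollary}\label{cor:ziller}
A naturally reductive homogeneous space satisfying $(ZC)$ is locally symmetric.
\end{corollary}
\begin{proof}
Its universal cover is $S\times N$ as in Theorem \ref{theo:split}, and the factor $N$ is naturally reductive \cite[Chapter X, \S5]{KN}. Geodesics of $N$ are orbits of isometries, so $\operatorname{Ric}(\gamma',\gamma')$ is constant along each of them. Since there are no conjugate points, this constant is nonpositive. A naturally reductive manifold of nonpositive Ricci curvature is symmetric, by Gordon and Ziller \cite{GZ}.
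\end{proof}

\section{Discussion}
For cocompact isometry groups, Theorem \ref{theo:split} is a complete characterization. In general, Theorem \ref{theo:fibration} is only a necessary condition. We have not determined which functions $f_i$ and which horizontal distributions occur. Our proofs use the Killing fields throughout, so they do not address the conjecture of \cite{TT} that a compact pointwise taut manifold with the homotopy type of a compact symmetric space is symmetric.

\appendix
\section{Perturbation of zeros of Jacobi fields}
The following is a form of the standard continuity of focal points.

\begin{lemma}\label{lem:perturb}
Let $\Lambda_j$ be Lagrangian spaces along geodesics $\gamma_j$, converging to $\Lambda$ along $\gamma$, and let $d=\dim\Lambda^{t_0}$. After passing to a subsequence, there are times $t_j^i\to t_0$ and fields $J_j^i\in\Lambda_j$ with $J_j^i(t_j^i)=0$, for $1\leq i\leq d$, such that the $J_j^i$ converge to a basis of $\Lambda^{t_0}$. If the data are the values at $\epsilon_j\to0$ of a smooth one-parameter family, then $t_j^i-t_0=O(\epsilon_j)$.
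\end{lemma}
\begin{proof}
Use parallel frames, and write the Jacobi equation as $J''+R_jJ=0$. Choose $c\in\R$ such that $J\mapsto J'(t_0)+cJ(t_0)$ is invertible on $\Lambda$. For $t$ near $t_0$ and large $j$, the equation $J=D_j(t)(J'+cJ)$ on $\Lambda_j$ defines symmetric matrices $D_j(t)$. They converge in $C^1$ to the matrices $D(t)$ of $\Lambda$, their kernels correspond to $\Lambda_j^t$, and
$$D_j'=\mathrm I-2cD_j+D_j(R_j+c^2)D_j .$$
So on a fixed neighborhood of $t_0$, the $d$ small eigenvalues of $D_j(t)$ increase with slope at least $\frac12$. Each has one zero $t_j^i$, and $|t_j^i-t_0|\leq2\|D_j(t_0)-D(t_0)\|$.

Choose unit vectors $y_j^i\in\ker D_j(t_j^i)$, orthogonal when the times coincide. When $t_j^i\neq t_j^k$, we have
$$\Big\langle\frac{D_j(t_j^i)-D_j(t_j^k)}{t_j^i-t_j^k}\,y_j^i,\ y_j^k\Big\rangle=0 .$$
Since $D'(t_0)$ is the identity on $\ker D(t_0)$, subsequential limits of the $y_j^i$ form an orthonormal basis of $\ker D(t_0)$. The corresponding Jacobi fields are as required.
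\end{proof}

\end{document}
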